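# Optimistic Planning with the Wrong Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic planners can learn upper bounds on the optimal value online, by placing a cone of slope $\ell$ at every state they expand. This is justified when the optimal value is $\ell$-Lipschitz, but in practice $\ell$ is tuned, and no valid constant need exist. We determine what the planner achieves for an arbitrary $\ell$. After two small changes, and while simulating only the nominal model, it attains the value of a game in which an opponent may displace the state at price $\ell$ per unit of distance. In dimension $p\ge2$, with effective horizon $H$, its regret against this value over $T$ steps is $O(H+\ell H^{1/p}T^{1-1/p})$. The bound holds for any planning budget and any disturbances, with no continuity assumption on the problem. A lower bound for all randomized planners matches it up to logarithmic factors in $H$. Over all horizons, the minimax regret is $\min\{H,T^{1/(p+1)}\}^{1/p+o(1)}\,T^{1-1/p}$.

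*Keywords:* optimistic planning, online learning, Lipschitz approximation, robust control, minimax regret.

## 1. Introduction

Optimistic planning (OP) controls a Markov decision process (MDP) by growing a search tree from each state encountered. Upper bounds on the optimal value, called b-values, decide where the tree grows. The basic algorithms are OPD for deterministic systems [1] and OPMDP for stochastic ones [2]. Buşoniu, Daniels and Babuška [3] proposed to carry the b-values from one step to the next with a function approximator. The approximator they designed for this purpose is a minimum of cones of slope $\ell$, and it preserves upper bounds if the optimal value $V^*$ is $\ell$-Lipschitz.

The true constant is rarely available, so in [3] $\ell$ is tuned by experiment. Obstacles or unstable dynamics can even leave $V^*$ without a finite Lipschitz constant. The cones may then cut below $V^*$, and because the approximation only decreases, such an error is never repaired. We therefore ask: *what does the planner learn when $\ell$ is too small, and how well does it control the system?*

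The answer is that it solves a robust control problem. The learned function always stays above $V_\ell$, the value of a game against state disturbances priced at $\ell$. With two changes that cost no model calls, the closed loop attains $V_\ell$ up to a regret of $O(H+\ell H^{1/p}T^{1-1/p})$. We also show that no planner does substantially better, even with unlimited memory and model calls at arbitrary states. If arbitrarily small disturbances are allowed, this remains true for every finite planning budget. Together, the bounds show a transition at $H=T^{1/(p+1)}$, beyond which the minimax regret is $T^{p/(p+1)+o(1)}$.

Learning upper bounds while acting goes back to learning real-time A* [4] and real-time dynamic programming [5]. Closest to our setting, Yang, Ni and Wang [6] use the same cones in episodic deterministic problems and report the exponent $1-1/p$. They assume Lipschitz dynamics and a Lipschitz $Q^*$ with a known constant. Misspecification has been analyzed for metric spaces [7], state aggregation [8], and lookahead planning with state abstraction [9]. These analyses, like that of [3], assume a uniformly small approximation error and pay for it at every step. Our guarantee implies a bound of that kind, and it remains informative when $V^*$ is far from every continuous function.

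The function $V_\ell$ itself has familiar ingredients. It is the fixed point of a max-plus projected value iteration [10, 11], and the projection is the one that appears in Wasserstein-robust control [12], whose regularizing effect is studied in [13]. Treating approximation error as an opponent is the idea behind parti-game [14] and robust aggregation [15], and regret against a game value is used in [16]. Our contributions are to connect $V_\ell$ to the learner of [3], and to determine the optimal rate at which it can be attained online.

Section 2 describes the problem and the planner. Section 3 identifies the function being learned and gives the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Background

### 2.1. Problem Setting

The state space $X\subset\mathbb R^p$ is compact and carries a norm $\|\cdot\|$. There are $K$ actions. Applying $u_k$ in $x_k$ produces a nominal next state $y_{k+1}$, drawn from a finitely supported distribution, and a reward $r_{k+1}=\rho(x_k,u_k,y_{k+1})\in[0,1]$. No continuity of the transitions or rewards is assumed. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. For bounded $V$, define

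$$Q_V(x,u)=\mathrm E\{\rho(x,u,y)+\gamma V(y)\},\qquad (\mathcal BV)(x)=\max_uQ_V(x,u).$$

The optimal value $V^*$ is the fixed point of $\mathcal B$, and $Q^*=Q_{V^*}$.

After each transition, a *disturbance* may move the state from $y_{k+1}$ to any $x_{k+1}\in X$, chosen with knowledge of the entire past. Its size is $w_{k+1}=\|x_{k+1}-y_{k+1}\|$. The setting of [3] corresponds to $w\equiv0$.

Let $\mathcal N(\delta)$ be the smallest number of sets of diameter at most $\delta$ that cover $X$. Fix $D$ so that $\mathcal N(\delta)\le1+(D/\delta)^p$ for all $\delta>0$. For the unit cube with the maximum norm, $D=2$ works.

### 2.2. Optimistic Planning with Lipschitz Learning

At step $k$, the planner holds a memory $\mathcal M_k$ of state–b-value pairs, initially empty. For a parameter $\ell>0$, this memory defines

$$\hat V_k(x)=\min\Big\{H,\ \min_{(x',b)\in\mathcal M_k}\big[b+\ell\|x-x'\|\big]\Big\}.\tag{1}$$

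The planner builds a tree whose nodes $z$ are labeled by states $x(z)$, with root $z_0$ labeled by $x_k$. Expanding $z$ adds, for each action $u$, the set $\mathcal C(z,u)$ of its nominal successors $z'$, with their transition probabilities $P(z')$ and rewards $r(z')$. The b-values are

$$b(z)=\begin{cases}\hat V_k(x(z))&\text{at leaves,}\\ \max_u\sum_{z'\in\mathcal C(z,u)}P(z')[r(z')+\gamma b(z')]&\text{at inner nodes.}\end{cases}\tag{2}$$

The first of $n\ge1$ iterations expands the root. Each later iteration follows maximizing actions in (2) from the root, and expands a leaf reached in this way. In the stochastic case several leaves qualify, and the choice among them will not matter here.

Finally, l-values are computed as in (2) but with zero at the leaves, and the root action with the largest l-value is applied. The pairs $(x(z),b(z))$ of all inner nodes are added to the memory. The pruning procedure of [3] does not alter (1), so we ignore it.

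## 3. Learning with an Arbitrary Lipschitz Constant

We first identify the function being learned. The algorithm is then developed for deterministic systems, and extended to stochastic systems and to long horizons.

### 3.1. The Function Being Learned

The largest $\ell$-Lipschitz function below a bounded $V$ is

$$(\mathcal EV)(y)=\inf_{x\in X}\big[V(x)+\ell\|x-y\|\big].$$

The operator $\mathcal E\mathcal B$ is a monotone $\gamma$-contraction in the supremum norm. Denote its fixed point by $V_\ell$. Call $W$ a *certificate* if it is $\ell$-Lipschitz and $W\le\mathcal BW$.

**Lemma 1.** *(a) $V_\ell$ is the largest certificate. Moreover $0\le V_\ell\le V^*$, and $V_\ell=V^*$ if $V^*$ is $\ell$-Lipschitz.*

*(b) $V_\ell(y_0)$ is the value of the game that begins with a disturbance of $y_0$, in which the controller maximizes and the disturbance minimizes $\mathrm E\sum_{k\ge0}\gamma^k(\ell w_k+r_{k+1})$.*

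*Proof:* (a) The function $V_\ell=\mathcal E\mathcal BV_\ell$ is $\ell$-Lipschitz and lies below $\mathcal BV_\ell$. Any certificate satisfies $W=\mathcal EW\le\mathcal E\mathcal BW$, and iterating gives $W\le V_\ell$. Zero is a certificate, and so is $V^*$ if it is $\ell$-Lipschitz. Iterating $V_\ell\le\mathcal BV_\ell$ gives $V_\ell\le V^*$.

(b) If the controller maximizes $Q_{V_\ell}$, then $V_\ell(y_k)\le\ell w_k+Q_{V_\ell}(x_k,u_k)$ for any disturbance. If the disturbance comes within $\eta$ of the infimum defining $(\mathcal E\mathcal BV_\ell)(y_k)$, the reverse inequality holds up to $\eta$ for any action. Take expectations, sum with weights $\gamma^k$, and let $\eta\to0$. ■

*Remarks:* Certificates give two simple bounds on $V^*-V_\ell$. First, suppose $|V^*-g|\le\varepsilon$ for an $\ell$-Lipschitz $g$. Then $\mathcal Bg\ge g-(1+\gamma)\varepsilon$, so $g-(1+\gamma)H\varepsilon$ is a certificate and

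$$V_\ell\ge V^*-2H\varepsilon.\tag{3}$$

This is the usual uniform-error bound, compare [11].

Second, regularity is only needed near a stable set of optimal motions. Let $\Delta_Z(x)$ be the distance from $x$ to a set $Z\subset X$. Suppose that on $\{\Delta_Z\le a\}$ the function $V^*$ is $\ell_0$-Lipschitz, and each state has an optimal action with $\gamma\mathrm E\Delta_Z(y)\le\Delta_Z(x)$. Put

$$W=\max\{0,\ V^*-(H/a)\Delta_Z\}.$$

This function is $(\ell_0+H/a)$-Lipschitz, since it is unchanged if $V^*$ is replaced outside the neighborhood by an $\ell_0$-Lipschitz extension bounded by $H$. The stated action gives $W\le\mathcal BW$ inside the neighborhood, and $W=0\le\mathcal BW$ outside. So $V_\ell=V^*$ on $Z$ for every $\ell\ge\ell_0+H/a$, however large the jumps of $V^*$ are elsewhere. □

We measure performance by

$$R_T=\mathrm E\sum_{k=0}^{T-1}\big[(1-\gamma)V_\ell(x_k)-r_{k+1}-\gamma\ell w_{k+1}\big].\tag{4}$$

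This is the discounted regret of Liu and Su [17], applied to the game of Lemma 1. When $V^*$ is $\ell$-Lipschitz and $w\equiv0$, telescoping shows that $R_T$ differs by at most $H$ from the expected sum of the simple regrets $V^*(x_k)-Q^*(x_k,u_k)$.

### 3.2. Algorithm for the Deterministic Case

We make two changes to the planner of [3]. The memory also receives the *smallest* b-value that the root had during the search. In addition, the final choice is restricted to actions that were optimistic at the root at some point.

**Algorithm 1.** Step $k$ of the modified planner

1. Initialize the tree with root $x_k$. Set $A\leftarrow\emptyset$ and $\beta\leftarrow H$.
2. For $i=1,\dots,n$:
   - Expand a leaf as in Section 2.2, and update the b-values.
   - Let $u_i^\dagger$ be the maximizing action in (2) at the root. Ties are broken in the same way as in the next iteration.
   - Set $A\leftarrow A\cup\{u_i^\dagger\}$ and $\beta\leftarrow\min\{\beta,b(z_0)\}$.
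3. Apply the action $u_k\in A$ with the largest l-value.
4. Add to the memory the pairs of the inner nodes, together with $(x_k,\beta)$.

Some change is necessary even when $\ell$ is valid. Consider a finite problem in which one action stays in place with reward $\gamma^n/2$. The other enters a chain with $n$ zero rewards, followed by unit rewards forever. The l-value of this second action is always zero, so the original planner never leaves, and $R_T=\gamma^nT/2$.

### 3.3. Analysis in the Deterministic Case

The b-values need not bound $V^*$, but they always bound $V_\ell$.

**Lemma 2.** *With or without the two changes, the functions $\hat V_k$ are $\ell$-Lipschitz, $H=\hat V_0\ge\hat V_1\ge\dots\ge V_\ell$, and every b-value computed satisfies $b(z)\ge V_\ell(x(z))$. With the changes,*

$$\hat V_{k+1}(x_k)\le Q_{\hat V_k}(x_k,u_k).\tag{5}$$

*Proof:* Lipschitz continuity and monotonicity follow from (1). Suppose $\hat V_k\ge V_\ell$. Since $V_\ell\le\mathcal BV_\ell$, induction from the leaves gives $b(z)\ge V_\ell(x(z))$ in every tree built at step $k$. Each new cone therefore lies above the $\ell$-Lipschitz function $V_\ell$, and $\hat V_{k+1}\ge V_\ell$.

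For (5), take the first $i$ with $u_i^\dagger=u_k$. Iterations $2,\dots,i$ followed other root actions, so after iteration $i$ the set $\mathcal C(z_0,u_k)$ still consists of leaves. At that moment $b(z_0)=Q_{\hat V_k}(x_k,u_k)$. Finally, $\hat V_{k+1}(x_k)\le\beta\le b(z_0)$. ■

The regret will reduce to the decrease of the error $\hat V_k-V_\ell$ at the visited states, minus a fraction $1-\gamma$ of that error. The next lemma bounds this sum one error level at a time.

**Lemma 3.** *Let $e_{-1}\ge e_0\ge e_1\ge\dots$ be $2\ell$-Lipschitz functions from $X$ to $[0,H]$. For any states $x_k$ and any $\tau>0$,*

$$\sum_{k=0}^{T-1}\big[\gamma e_{k-1}(x_k)-e_{k+1}(x_k)\big]\le T\tau+2H\int_\tau^{\tau+1}\mathcal N\Big(\frac{\sigma}{2\ell}\Big)\,d\sigma.\tag{6}$$

*Proof:* For $t\in[0,H]$, let

$$I_t=\{0\le k<T:\ e_{k+1}(x_k)\le t<\gamma e_{k-1}(x_k)-\tau\}.$$

The left side of (6) is at most $T\tau+\int_0^H|I_t|\,dt$. If $k,k'\in I_t$ and $k'\ge k+2$, then

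$$\frac{t+\tau}{\gamma}<e_{k'-1}(x_{k'})\le e_{k+1}(x_{k'})\le t+2\ell\|x_{k'}-x_k\|.$$

Hence $2\ell\|x_{k'}-x_k\|>\sigma$, where $\sigma=\tau+(1-\gamma)t$. A set of diameter at most $\sigma/(2\ell)$ thus contains $x_k$ for at most two indices $k\in I_t$, so $|I_t|\le2\mathcal N(\sigma/(2\ell))$. Changing the variable from $t$ to $\sigma$ gives (6). ■

**Theorem 1.** *For any deterministic problem, $\ell>0$, $n\ge1$, and any disturbances, the regret of Algorithm 1 is at most the right side of (6), for every $\tau>0$. In particular, for $p\ge2$,*

$$R_T\le2H+\frac{2p}{p-1}\,\ell D\,(2H)^{1/p}\,T^{1-1/p}.\tag{7}$$

*Proof:* By (5) and the Lipschitz continuity of $\hat V_k$,

$$r_{k+1}+\gamma\ell w_{k+1}\ge\hat V_{k+1}(x_k)-\gamma\hat V_k(x_{k+1}).\tag{8}$$

Set $\hat V_{-1}\equiv H$. Since $\hat V_{T-1}(x_T)\le\hat V_{-1}(x_0)$, we have

$$\sum_{k=0}^{T-1}\hat V_k(x_{k+1})\le\sum_{k=0}^{T-1}\hat V_{k-1}(x_k).$$

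Substituting both inequalities in (4), with $e_k=\hat V_k-V_\ell$, gives

$$R_T\le\mathrm E\sum_{k=0}^{T-1}\big[\gamma e_{k-1}(x_k)-e_{k+1}(x_k)\big].\tag{9}$$

By Lemma 2, Lemma 3 applies along every trajectory. For $p\ge2$ the resulting bound is at most

$$T\tau+2H+\frac{2H(2\ell D)^p\,\tau^{1-p}}{p-1}.$$

Choosing $\tau=2\ell D(2H/T)^{1/p}$ yields (7). ■

*Remarks:* For $p=1$, taking $\tau=H/T$ gives $R_T\le3H+4H\ell D\ln(1+T/H)$. Under a uniform error $\varepsilon$, (3) shows that replacing $V_\ell$ by $V^*$ in (4) adds at most $2\varepsilon T$. In general, increasing $\ell$ raises the target $V_\ell$, at the cost of a larger learning term and a larger allowance for disturbances.

A per-step guarantee of the OPD type also survives. Let $z$ be the deepest node expanded at step $k$, at depth $d\ge1$, and let $L(z)$ be the discounted reward along its path. When $z$ was selected, $V_\ell(x_k)\le b(z_0)\le L(z)+\gamma^dH$. The first action towards $z$ belongs to $A$, so the l-value of $u_k$ is at least $L(z)$. Therefore $Q^*(x_k,u_k)\ge V_\ell(x_k)-\gamma^dH$. Compared with Theorem 1 of [3], the uniform approximation error is replaced by $V^*(x_k)-V_\ell(x_k)$.

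Finally, the $\hat V_k$ converge uniformly to some $\hat V_\infty\ge V_\ell$. Suppose $\mathcal B$ preserves continuity and every state is a cluster point of $(x_k)$. Passing to the limit in $\hat V_\infty(x_k)\le(\mathcal B\hat V_k)(x_k)$ shows that $\hat V_\infty$ is a certificate, so it equals $V_\ell$. □

### 3.4. Stochastic Case

Algorithm 1 is applied unchanged, using the OPMDP tree.

**Theorem 2.** *The bounds of Theorem 1 hold for stochastic problems, regardless of the number of successors per action.*

*Proof:* The proofs of Lemmas 1–3 do not use determinism. Along every trajectory, $\hat V_k(y_{k+1})\le\hat V_k(x_{k+1})+\ell w_{k+1}$. Both $\hat V_k$ and $\hat V_{k+1}$ are determined before $y_{k+1}$ is drawn, so (5) gives (8) in conditional expectation. Inequality (9) follows, and Lemma 3 again applies along every trajectory. ■

### 3.5. Long Horizons

When $H$ is large compared with $T$, it pays to plan with a shorter horizon. Define

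$$\bar H=\min\{H,\ T^{1/(p+1)}\}.$$

**Corollary 1.** *Let $p\ge2$ and $T\ge2$. If Algorithm 1 is run with discount $\bar\gamma=1-1/\bar H$, its regret (4), still measured with $\gamma$, satisfies*

$$R_T\le C(1+\ell)\,\bar H^{1/p}\,T^{1-1/p},$$

*where $C$ depends only on $X$ and the norm.*

*Proof:* Since $\bar H\le T$, the term $2\bar H$ in (7) is absorbed by the stated bound. This settles the case $\bar H=H$.

Otherwise, let $\Delta$ be the diameter of $X$, and put

$$\mu=\min V_\ell,\qquad\psi=V_\ell-\mu\in[0,\ell\Delta],\qquad\kappa=(1-\gamma)\mu-(\gamma-\bar\gamma)\ell\Delta.$$

Use bars for objects defined with $\bar\gamma$. We have $\bar{\mathcal B}\psi\ge\mathcal B\psi-(\gamma-\bar\gamma)\ell\Delta\ge\psi+\kappa$, so $\psi+\bar H\kappa$ is a certificate for $\bar\gamma$. Hence

$$(1-\bar\gamma)\bar V_\ell\ge\kappa\ge(1-\gamma)V_\ell-\ell\Delta/\bar H.$$

As $\bar\gamma\le\gamma$, it follows that $R_T\le\bar R_T+\ell\Delta T/\bar H$. Apply (7) to $\bar R_T$, and note that $T/\bar H=\bar H^{1/p}T^{1-1/p}$. ■

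## 4. Lower Bounds

Algorithm 1 remembers only cones. We now compare it with all randomized planners that have unlimited memory and know $\gamma$, $\ell$ and $T$. At each step, such a planner may call the model at $x_k$ and at $n$ further states anywhere in $X$. A call returns the nominal successors and rewards of all actions. We consider two regimes:

- **(A)** There are no disturbances. Set $\nu=n+1$.
- **(B)** The disturbances are bounded by an arbitrarily small prescribed positive number. Set $\nu=1$.

**Theorem 3.** *Let $X=[0,1]^p$ with the maximum norm, $p\ge2$, $K\ge3$ and $\ell>0$. In either regime, the following hold.*

*(i) If $H\ge H_0(p,\nu)$ and $T\ge T_0(p,\nu,\ell,H)$, then for every planner there is a deterministic problem with*

$$R_T\ge\frac{c_p\,\ell\,(H/\nu)^{1/p}\,T^{1-1/p}}{(1+\log_{K-1}H)^{1+1/p}},$$

*where $c_p>0$ depends only on $p$.*

*(ii) For any $\alpha>0$, if $\bar H\ge H_1(p,\nu,\ell,\alpha)$, then for every planner there is a deterministic problem with $R_T\ge\bar H^{1/p-\alpha}\,T^{1-1/p}$.*

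For fixed $\nu$, part (i) matches (7) up to logarithms of $H$, and up to a constant if $K\ge H+1$. Part (ii) matches Corollary 1. In regime (B), neither bound depends on $n$.

The proof forces the planner to search the same region many times, each time for a new hidden path along which a certificate is slightly higher than nearby. Because the certificate must be Lipschitz, every old path makes a neighborhood unusable for later searches. We limit this loss by nesting the searches, so that hidden paths cluster inside blocks that cannot be distinguished from decoys.

### 4.1. A Nested Search Problem

Fix integers $s,m\ge2$, and define the following objects recursively.

- A *maze of order 0* is a single *switch*.
- A *stage of order* $i\ge1$ consists of $m$ mazes of order $i-1$. One of them, chosen uniformly at random, is its *key*.
- A *maze of order* $i\ge1$ is a list of stages of order $i$. It has one stage if $i=1$, and $s$ stages otherwise.

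All keys are independent. Given a set $S$ of switches, a switch is *solved* if it belongs to $S$. A stage is solved if its key is solved, and a list is solved if all its members are.

A *tester* is a randomized algorithm that adds switches to $S$ one at a time, starting from the empty set, and may stop at any moment. After each test it learns which stages are solved, and their keys.

**Lemma 4.** *For $q\ge1$, let $t_q=s^{q-1}(m/4)^q$. A tester solves a list of $G$ mazes of order $q$ with probability at most $\mathrm E\{\text{number of tests}\}/(Gt_q)$.*

*Proof:* Call an object $t$-hard if every tester solves it with probability at most its expected number of tests divided by $t$. A switch is 1-hard.

A list of $j$ independent $t$-hard objects is $jt$-hard. Indeed, a tester for the list is a tester for each member, with the keys of the other members as private randomness. If it succeeds with probability $\pi$, it therefore makes at least $\pi t$ tests in each member, in expectation.

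A stage whose mazes are $t$-hard is $(mt/4)$-hard. To see this, consider the *null run*, in which the tester is never told that this stage is solved. We stop it if all $m$ mazes become solved. The null run is independent of the key of the stage, and agrees with the actual run until that key is solved. If it solves $C$ mazes, the actual success probability is therefore $\mathrm EC/m$.

Truncate the null run when $\lceil m/2\rceil$ mazes are solved, and let $Y$ be the number of tests in the truncated run. That run solves at least $C/2$ mazes, so hardness of each maze gives $\mathrm EC/2\le\mathrm EY/t$. Each of the $Y$ tests is made while fewer than $m/2$ mazes are solved. Conditionally on the null run, it thus occurs in the actual run with probability at least $1/2$. So $\mathrm EY$ is at most twice the actual expected number of tests, which proves the claim.

The lemma follows by induction on the order. ■

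### 4.2. Embedding in the State Space

From now on,

$$m=\lfloor(s/2)^p/4\rfloor,\qquad d=\lceil\log_{K-1}m\rceil.$$

Give each stage a fixed selection tree of depth at most $d$, whose leaves are its $m$ mazes. The tree has fewer than $m$ inner nodes, called *junctions*, each with at most $K-1$ children. Switches and junctions together are called *sites*.

The *true* sites of a maze are defined recursively. For order 0, the switch is true. For higher orders, each stage contributes the junctions on the path to its key, and the true sites of that key. Put $J_0=1$, and $J_q=s^{q-1}$ for $q\ge1$.

**Lemma 5.** *Suppose $s(d+1)\le2m$. The sites of a maze of order $q$ can be given positions $g(v)\in\{0,\dots,s^q-1\}^p$ and levels $\lambda(v)\in\{0,\dots,J_q-1\}$ such that*

$$\lambda(v')+\|g(v)-g(v')\|\ge\lambda(v)+1\quad\text{for all true }v'\text{ and all }v\ne v'.\tag{10}$$

*The levels do not depend on the keys. The position of $v$ depends only on the keys of stages that precede, in the same list, a stage containing $v$.*

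*Proof:* Order 0 is trivial. For $q\ge1$, divide the grid into $s^p$ blocks of side $s^{q-1}$, and use only blocks whose indices are all even. There are at least $(s/2)^p\ge4m$ of these.

Process the stages $j=0,1,\dots$ in order. By a fixed rule, assign distinct blocks that have not been retired to the junctions and mazes of stage $j$. Place each junction at a corner of its block, at level $jJ_{q-1}$. Lay out each maze recursively in its block, and add $jJ_{q-1}$ to its levels. Then retire the blocks of the key and of the junctions leading to it. At most $s(d+1)\le2m$ blocks are ever retired, and a stage needs fewer than $2m$, so the assignment is possible. The stated dependence on the keys follows from the construction.

If $v$ and $v'$ are in different blocks, their distance exceeds $s^{q-1}\ge\lambda(v)+1$. If they share a block, $v$ cannot belong to a later stage than $v'$, since the block was retired. If it belongs to an earlier stage, then $\lambda(v)<\lambda(v')$. If it belongs to the same stage, both sites lie in the key, and (10) holds by induction. ■

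Fix $q\ge2$ and write

$$J=J_q,\qquad h=qd+1,\qquad G=\lceil2\nu T/t_q\rceil,\qquad N=2s^q\lceil G^{1/p}\rceil,\qquad\epsilon=\frac{\ell}{2N}.$$

We will choose $s$ and $q$ so that

$$s(d+1)\le2m,\qquad12\cdot4^q\nu h\le m,\qquad8hJ\le H,\qquad t_q\le T,\qquad\ell J\le N.\tag{11}$$

Place a list of $G$ independent mazes of order $q$ in distinct even blocks of side $s^q$, within a grid of side $N$. Call a site true if it is true in one of these $G$ mazes. Distinct blocks are more than $J$ apart, so (10) holds over the whole grid. The *center* of a site is $c(v)=(g(v)+\frac12\mathbf 1)/N\in X$.

*Moves.* A *configuration* is a pair $(v,S)$ of a site and a set of switches. Relative to $S$, the *entry* of an unsolved maze is its switch if it has order 0, and otherwise the top junction of its first unsolved stage. *Home* is the entry of the first unsolved maze among the $G$, and is always a true site. The system starts at home with $S=\emptyset$, and moves as follows.

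- At a junction, one action is assigned to each child. It leads to that child if the child is a junction, and to its entry if it is an unsolved maze. Every other action leads home and is a *failure*. There is at least one such action.
- At a switch, every action adds the switch to $S$ and leads to the updated home. The move is a failure unless the switch is the key of its stage.
- If that move solves all $G$ mazes, it leads instead to a *final* configuration, whose site is the starting site. There, every action stays in place without failure.

A move from site $v$ to site $v^+$ has

$$\text{cost}=\lambda(v)-\lambda(v^+)+\mathbf 1\{\text{failure}\},\qquad\text{reward}=\tfrac12-\epsilon\cdot\text{cost}.\tag{12}$$

Costs lie in $[-J,J]$, so rewards lie in $[0,1]$ by the last condition in (11).

*States.* Draw for each configuration an independent offset, uniform in $[-\eta,\eta]^p$, where $0<\eta\le1/(4N)$. The state of a reachable configuration is the center of its site plus its offset. Almost surely these states are distinct and differ from all centers. Every other state of $X$ is absorbing, with cost 0 and reward $1/2$.

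In regime (A), the nominal successor is the state of the next configuration. In regime (B), it is the center of the next site, and the disturbance adds the offset. In both regimes $w_k\le\eta$.

**Lemma 6.** *In this problem, $V_\ell\ge H/2-\epsilon J$ on $X$.*

*Proof:* Define

$$\phi(x)=\min\Big\{J,\ \min_{v'\text{ true}}\Big[\lambda(v')+\max\big\{0,\ 2N\|x-c(v')\|-\tfrac12\big\}\Big]\Big\}.$$

This function is $2N$-Lipschitz, with values in $[0,J]$.

Let $x$ be within $1/(4N)$ of $c(v)$. The term of a true site $v'\ne v$ at grid distance $\delta$ from $v$ is at least $\lambda(v')+\max\{0,2\delta-1\}\ge\lambda(v')+\delta$. By (10), this is at least $\lambda(v)+1$. Hence $\phi(x)=\lambda(v)$ if $v$ is true, and $\phi(x)\ge\lambda(v)+1$ otherwise.

We claim that every state $x$ has an action whose nominal successor $y$ satisfies

$$\text{cost}+\phi(y)\le\phi(x).\tag{13}$$

This is clear at absorbing states, including the final one. At a site that is not true, take an action leading home. Then $\text{cost}+\phi(y)\le\lambda(v)+1\le\phi(x)$.

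At a true junction, move towards the key, which is unsolved because the current stage is unsolved. At a true switch, take any action. In both cases the move is not a failure and reaches a true site, so $\text{cost}+\phi(y)=\lambda(v)=\phi(x)$.

Since $\phi\ge0$, (13) implies $\text{cost}+\gamma\phi(y)\le\phi(x)$. By (12), $H/2-\epsilon\phi$ is therefore a certificate, and Lemma 1 applies. ■

### 4.3. Regret of an Arbitrary Planner

*Proof of Theorem 3:* We first turn the planner into a tester. Call a configuration *shown* once its state has been measured or returned by the model. Consider the run in which every call at a state not yet shown is answered as if that state were absorbing. In this run, given the keys and the past, the offsets of unshown configurations remain uniform. A call therefore hits one of their states with probability zero, and the run coincides almost surely with the actual one.

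A tester can simulate this run. It draws the offsets itself, and tests $v$ whenever the planner calls a shown configuration $(v,S)$ at a switch $v$ not yet tested. By induction, the set $S$ of every shown configuration contains only tested switches. So the tester knows the keys of all stages solved by $S$, and after the test, of those solved by $S\cup\{v\}$. These keys determine the moves and their costs. By Lemma 5 they also determine the positions of the successors, since a stage is entered only after all earlier stages in its list are solved.

In regime (A) there are at most $(n+1)T$ calls. In regime (B) only measured configurations are shown. In both cases the tester makes at most $\nu T$ tests. By Lemma 4 and the choice of $G$, the final configuration is reached within $T$ steps with probability at most $1/2$.

Suppose it is not reached. Any $h$ consecutive moves then include a return home. Each return is a failure unless it leaves a switch that is the key of its stage, and each switch is visited at most once. Since $t_q\le T$, we have $Gt_q\le3\nu T$. The number of key switches is thus

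$$G(sm)^{q-1}=\frac{4^qGt_q}{m}\le\frac{T}{4h},$$

by (11). The expected number of failures is consequently at least

$$\frac12\Big(\frac Th-1-\frac{T}{4h}\Big)=\frac{3T}{8h}-\frac12.$$

The levels in (12) telescope and contribute at least $-(J-1)$. So the expected total cost is at least $3T/(8h)-J$. Moreover, (11) gives $T\ge t_q\ge Jm/4\ge48hJ$. Using Lemma 6 and $8hJ\le H$, the regret averaged over the random problem is at least

$$\epsilon\Big(\frac{3T}{8h}-J-\frac{TJ}{H}\Big)-\ell\eta T\ \ge\ \frac{11\,\epsilon T}{48h}-\ell\eta T\ \ge\ \frac{\epsilon T}{5h},$$

once $\eta$ is small enough.

It remains to bound $N$. Since $p\ge2$, we have $m/4\ge s^p/2^{p+5}\ge(s/12)^p$. Therefore

$$N\le4s^q(3\nu T/t_q)^{1/p}\le7\cdot12^q(\nu T/J)^{1/p}.$$

Whenever (11) holds, some fixed problem thus satisfies

$$R_T\ge\frac{\ell\,(J/\nu)^{1/p}\,T^{1-1/p}}{70\cdot12^q\,h}.\tag{14}$$

For fixed $p$, $q$ and $\nu$, the first two conditions in (11) hold for all large $s$, uniformly in $K$. This is because $m$ grows at least quadratically in $s$, while $d\le\lceil p\log_2s\rceil$.

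For (i), take $q=2$, $h_0=2\lceil p\log_{K-1}H\rceil+1$, and $s=J=\lfloor H/(8h_0)\rfloor$. Then $h\le h_0$, so the first three conditions hold for large $H$. The last two hold for large $T$. Inequality (14) gives the claim.

For (ii), fix $q\ge2$ with $1/(pq)<\alpha/2$, and take $s=\lfloor\bar H^{1/q}\rfloor$. For large $\bar H$ we have $8h\le s$ and $\ell\le s$, so

$$8hJ\le s^q\le H,\qquad t_q\le s^{q(p+1)}\le T,\qquad\ell J\le s^q\le N.$$

Thus (11) holds. Substituting $J\ge2^{-q}\bar H^{1-1/q}$ and $h=O(\log\bar H)$ into (14) completes the proof. ■

## 5. Conclusions and Future Work

The slope of the Lipschitz approximator has a precise meaning whether or not it is a valid Lipschitz constant: it is the price of displacing the state in a robust control problem. With two small changes, optimistic planning attains the value of that problem in any MDP of the class considered. Its regret has the optimal order in the number of steps, and the optimal dependence on the horizon up to logarithms. With a shortened planning horizon, it is optimal up to subpolynomial factors over the whole range of horizons.

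Our lower bounds require $p\ge2$ and $K\ge3$, and use discontinuous problems. It would be interesting to cover the remaining cases and to close the logarithmic gap. Another open point is the role of the budget without disturbances, where the lower bound leaves room for a gain of $n^{-1/p}$ that Theorem 1 does not provide.
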